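# BLEND: Ensembles and the Optimal Price of Ill-Conditioning in Sum-of-Minimum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum-of-minimum optimization asks for $k$ models that jointly serve $N$ agents, each of which uses the model with the smallest loss. For smooth, strongly convex losses with condition number $\kappa$, the known guarantee is an approximation ratio of $O(\kappa^2\log k)$ in excess risk. It has been shown tight only for one seeding rule. We determine the optimal dependence on $\kappa$ over all first-order algorithms. If an algorithm may train $M\ge k$ models and let each agent average them with its own weights, the best ratio attainable with polynomially many gradient queries is $\Theta(1+k\kappa/M)$ for all large $k$. For small $k$ the same holds up to a logarithmic factor. The upper bound needs no separation or initialization assumption, and it holds for the worst agent as well as for the average. The lower bound is unconditional. Averaging is essential: if each agent must select one model, the ratio stays $\Theta(\kappa)$ even with polynomially many extra models. With exactly $k$ models, ratio $\alpha$ requires $k^{\Omega(\kappa/\alpha)}$ queries, and a ratio below $c\kappa$ is NP-hard even for explicit quadratic losses.

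## 1. Introduction

A single model often cannot serve a heterogeneous population, and a model per agent is too expensive. The usual compromise is to train $k$ models and let each agent pick one. Given losses $f_1,\dots,f_N$, this is the *sum-of-minimum* problem

$$\min_{x_1,\dots,x_k}\ \frac1N\sum_{i=1}^N\min_{j\in[k]}f_i(x_j).$$

It includes $k$-means, regularized mixed linear regression, and the objective of clustered federated learning (FL).

Ding et al. (2024) studied this problem for $L$-smooth, $\mu$-strongly convex losses, with $\kappa=L/\mu$. After each agent's minimum loss is subtracted, their extension of $k$-means++ has ratio $O(\kappa^2\log k)$. Their matching lower bound concerns their own sampling procedure. We know of no bound that forces *every* algorithm to deteriorate with $\kappa$. This leaves two questions. *What is the true price of ill-conditioning? Can an efficient algorithm avoid it by training more models?*

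We answer both using the design of FOCUS (Chu et al., 2022), a fair FL method. FOCUS judges each agent by its own excess risk and serves it with its own weighted ensemble of the cluster models. Its analysis assumes separated clusters and a good initialization, so the weights converge to hard labels. We show that, without those assumptions, the ensemble is what allows an efficient algorithm to remove $\kappa$ from the ratio.

**Technical contributions.**

- We give an algorithm, BLEND, whose $M$-model ensembles have ratio $(1+\varepsilon)\big(1+k\kappa/(M-2k)\big)$, for the average or the largest excess risk (Theorem 4.1).
- We prove a matching lower bound for all randomized first-order algorithms with polynomially many queries (Theorem 4.3 and Corollary 4.4).
- We prove that polynomially many extra models improve the ratio by only a constant factor if agents cannot average them (Theorem 4.5).
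- For exactly $k$ models, we determine the cost of ratio $\alpha$. The query exponent is tight both for fixed $k$ and for $k\ge\kappa$. The time exponent is tight up to a factor $\log k$ under Gap-ETH (Theorems 4.2, 4.3 and 4.6).

## 2. Related work

**Clustering with general losses.** Ding et al. (2024) is the closest work. Ghosh et al. (2020) and Chu et al. (2022) prove convergence of clustered FL from a good initialization, and Marfoq et al. (2021) also use agent-specific ensembles. Comparing a dissimilarity with a squared distance is a standard device (Ackermann et al., 2010). It already gives ratio $O(\kappa)$, and we claim no novelty for that step. For Euclidean $k$-means, where $\kappa=1$, see Bhattacharya et al. (2015) for approximation schemes and Karthik C. S. and Minzer (2026) for lower bounds. Our exponential-time algorithms adapt the perceptron argument (Novikoff, 1962) and the branching schemes of Bădoiu et al. (2002) and Abbasi et al. (2023).

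**Low-rank optimization.** Ensembles of $M$ models form a matrix of rank at most $M$. The results of Axiotis and Sviridenko (2021; 2022) therefore nearly match the optimal *average* loss with $\tilde O(k\kappa)$ models. Theorem 4.1 adds the trade-off for $M\ll k\kappa$ and the guarantee for the worst agent. Our relaxation is of the matrix-perspective type (Argyriou et al., 2008; Bertsimas et al., 2023), and we solve it by online gradient ascent (Zinkevich, 2003).

**Oracle lower bounds.** Hiding a spike on a convex body is the idea behind lower bounds for approximating diameters (Brieden et al., 2001). We arrange the spikes of all agents to end at $k$ common points, while the visible bodies admit no good low-rank solution.

## 3. Sum-of-Minimum Optimization with Ensembles

We first define the problem and then describe the algorithm.

### 3.1 Excess Risk and Approximation Ratio

**Assumption 3.1 (Smooth and strongly convex losses).** Each $f_i:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex. The algorithm knows $\mu$, $L$, the minimizers $a_i$ and the values $f_i(a_i)$. A *query* $(i,w)$ returns $f_i(w)$ and $\nabla f_i(w)$.

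The seeding of Ding et al. also uses the individual minimizers. Running times count arithmetic operations, and we treat an eigendecomposition as polynomial time.

The *excess risk* of agent $i$ is $\mathcal E_i(w)=f_i(w)-f_i(a_i)$. We will use the standard inequalities

$$\tfrac\mu2\|w-a_i\|^2\le\mathcal E_i(w)\le\tfrac L2\|w-a_i\|^2,\qquad \|\nabla f_i(w)\|^2\le2L\,\mathcal E_i(w).\tag{1}$$

**Definition 3.2 (Solutions and ratio).** An *$M$-model solution* consists of models $u_1,\dots,u_M$ and a probability vector $\pi_i$ for each agent. Agent $i$ uses $\hat w_i=\sum_m\pi_{im}u_m$. The solution is *hard* if every $\pi_i$ is a point mass. Let $\Phi$ be the mean or the maximum over agents, and put

$$\mathrm{OPT}^\Phi=\min_{x_1,\dots,x_k}\Phi\Big(\big(\min_j\mathcal E_i(x_j)\big)_{i\in[N]}\Big).$$

The solution has *ratio* $\alpha$ if $\Phi\big((\mathcal E_i(\hat w_i))_i\big)\le\alpha\,\mathrm{OPT}^\Phi$.

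Hard $k$-model solutions with $\Phi=\mathrm{mean}$ are the problem of Ding et al. The largest excess risk bounds the fairness measure of Chu et al., which is the largest gap between two agents' excess risks. For linear predictors, averaging parameters is the same as averaging predictions.

### 3.2 Learning the Ensemble (BLEND)

**Method overview.** We keep the alternating form of FOCUS but change its updates. The server maintains a soft subspace: a matrix $0\preceq K\preceq I$ of small trace. An agent may choose any model in the range of $K$, and pays a penalty for directions that $K$ supports only weakly.

The server starts from a subspace $Z$ of dimension at most $k$. For the mean, $Z$ is the best-fit $k$-dimensional linear subspace of $a_1,\dots,a_N$. For the maximum, $Z$ is spanned by the $k$ points of farthest-first traversal, a 2-approximation for $k$-center (Gonzalez, 1985). In both cases, (1) gives

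$$r_i:=\tfrac\mu2\operatorname{dist}(a_i,Z)^2,\qquad \bar r:=\Phi(r)\le4\,\mathrm{OPT}^\Phi.\tag{2}$$

If $\bar r=0$, every agent can use $a_i\in Z$, so assume $\bar r>0$. Let $P$ be the orthogonal projector onto $Z$, let $P^\perp=I-P$, and define

$$\mathcal Q=\{Q:\ 0\preceq Q\preceq P^\perp,\ \operatorname{tr}Q\le k\}.$$

**E step.** Given $K=P+Q_t$, agent $i$ takes $S$ gradient steps of size $1/L$, starting from $Pa_i$, on

$$G_i(z)=\mathcal E_i(K^{1/2}z)+\tfrac\mu2z^\top(I-K)z.\tag{3}$$

Call the result $z_i$. Put $w_i=K^{1/2}z_i$ and $v_i=\nabla f_i(w_i)-\mu w_i$.

**M step.** For the mean, let $p$ be uniform on the agents. For the maximum, let $p$ be a point mass on an agent with the largest $G_i(z_i)$. The server sets

$$H_t=\frac1{2\mu}\sum_ip_i\,P^\perp v_iv_i^\top P^\perp,\qquad Q_{t+1}=\operatorname{Proj}_{\mathcal Q}(Q_t+\eta H_t).\tag{4}$$

The projection is in Frobenius norm and takes one eigendecomposition.

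**Inference.** Take the round with the smallest $\Phi\big((G_i(z_i))_i\big)$. Let $U$ be spanned by $Z$ and the top $M-k-1$ eigenvectors of $Q_t$ in $Z^\perp$, or all of them if there are fewer. Agent $i$ uses the projection $\hat w_i$ of $w_i$ onto $U$. Since $\dim U\le M-1$, a large enough simplex in $U$ with at most $M$ vertices contains every $\hat w_i$. Its vertices are the models, and the barycentric coordinates are the labels. The individual models need not be accurate on their own.

> **Algorithm 1 (BLEND)**
>
> **Input:** the losses, $k$, $M>2k$, $\Phi$, and $\varepsilon\in(0,1]$.
>
> 1. Compute $Z$. Set $Q_1=0$, $R=\lceil1024k\kappa^4/\varepsilon^2\rceil$, $S=\lceil\kappa\ln(8\kappa^2/\varepsilon)\rceil$ and $\eta=\sqrt{k/R}\,/(4\kappa^2\bar r)$.
> 2. For $t=1,\dots,R$, run the E step (3) and the M step (4).
> 3. Return the ensemble built from the best round.

## 4. Theoretical Analysis

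We first give the guarantees of our algorithms and then show that they cannot be improved. Full proofs are in the appendices.

### 4.1 Approximation Analysis

**Ensembles.**

**Theorem 4.1.** *Under Assumption 3.1, for $M>2k$ and either choice of $\Phi$, BLEND returns an $M$-model solution with ratio*

$$(1+\varepsilon)\Big(1+\frac{k\kappa}{M-2k}\Big).$$

*It is deterministic, makes $O(Nk\kappa^5\varepsilon^{-2}\log(2\kappa/\varepsilon))$ queries, and runs in time polynomial in $N,d,M,\kappa$ and $1/\varepsilon$.*

*Proof sketch.* The value $G_i(z_i)$ exceeds agent $i$'s optimal excess risk by at most a term linear in $K$ and a small optimization error. The M step makes the linear term small on average over the rounds. Rounding to $U$ discards only directions with small eigenvalues. The penalty in (3) has already charged each agent for its own use of them. ∎

**Remarks.** Ratio $1+\varepsilon$ needs only $O(k\kappa/\varepsilon)$ models, independently of $N$ and $d$. The rounding inequality holds agent by agent, which is why it also covers the maximum.

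**Exactly $k$ models.**

**Theorem 4.2.** *Under Assumption 3.1, a hard $k$-model solution can be found:*

1. *with ratio $O(\kappa)$, in polynomial time, for either $\Phi$;*
2. *with any ratio $\alpha\ge2$, using $O(N^{2+16\kappa/\alpha})$ queries, for either $\Phi$;*
3. *with any ratio $\alpha\ge\alpha_0$ and probability at least $1/2$, in time $(2k)^{O(k(1+\kappa/\alpha))}\operatorname{poly}(N,d)$, for the mean. Here $\alpha_0$ is an absolute constant.*

*Proof sketch.* Part 1 clusters the minimizers. For parts 2 and 3, a gradient step on a badly served agent moves a model toward its optimal position. Only $O(\kappa/\alpha)$ such steps per model are possible, so we can enumerate or guess them. ∎

### 4.2 Optimality Analysis

Each lower bound below compares the algorithm's *mean* excess risk with $\mathrm{OPT}^{\max}$. It therefore applies to both objectives.

**Ensembles.**

**Theorem 4.3.** *Let $\kappa\ge1$, $q\ge1$ and $M\ge k\ge2$. There is a distribution over instances with $N=d\le257qM$ that has the following property. Suppose a randomized algorithm makes at most $T$ queries and outputs $\hat w_1,\dots,\hat w_N$ spanning at most $M$ dimensions. Then, with probability at least $1-(T+N)k^{-q}$,*

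$$\frac1N\sum_i\mathcal E_i(\hat w_i)>\frac{k\kappa}{2048\,qM}\,\mathrm{OPT}^{\max}.$$

*Proof sketch.* Each loss is steep outside a half-cylinder, except along a thin spike ending at one of $k$ hidden models. A query detects a spike with probability at most $k^{-q}$. Away from the spikes, an agent needs a model correlated with the axis of its cylinder. A subspace of dimension $M$ provides such models for only $O(qM)$ agents. ∎

**Corollary 4.4.**

1. *Let $b\ge1$ and $k\ge\max\{\kappa,\,M/k,\,2056b\}$. No algorithm making at most $(Nd\kappa)^b$ queries returns, on every instance and with probability at least $1/2$, an $M$-model solution with ratio $k\kappa/(2^{14}bM)$.*
2. *For $M=k\ge2$ and $\kappa/\alpha$ above an absolute constant, achieving ratio $\alpha$ with probability at least $1/2$ requires $k^{\Omega(\kappa/\alpha)}$ queries, already when $N=d=O(k\kappa/\alpha)$.*

**Remarks.** Use Theorem 4.1 for $M\ge3k$ and Theorem 4.2(1) for smaller $M$. Together with part 1 of the corollary, they show that the optimal ratio for polynomially many queries is $\Theta(1+k\kappa/M)$ for large $k$. The constant depends on the degree of the polynomial. The additive 1 is needed because $f_i(w)=\frac12\|w-e_i\|^2$ with $N=2M$ forces ratio at least $1/2$. For smaller $k$, Theorem 4.3 with $q=O_b(\log(\kappa M)/\log k)$ loses only that factor.

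The exponent in part 2 matches Theorem 4.2(3) for fixed $k$. It matches Theorem 4.2(2) for $k\ge\kappa$, where the hard instances have $N=k^{O(1)}$.

The function $W\mapsto\sum_if_i(w_i)$ on $d\times N$ matrices has condition number $\kappa$. So the factor $\kappa$ in the rank bounds of Axiotis and Sviridenko is necessary for first-order methods with polynomially many queries, even when the objective separates over columns.

**Hard labels.**

**Theorem 4.5.** *For every $b\ge1$ there are $c_b>0$ and $k_b$ such that the following holds for $k\ge k_b$, $k\le M\le k^b$ and $\kappa\ge1$. There is a distribution over instances with $N=O_b(M)$ on which every algorithm that makes at most $k^b$ queries and returns a hard $M$-model solution has mean excess risk at least $c_b\kappa\,\mathrm{OPT}^{\max}$, with probability at least $0.9$.*

*Proof sketch.* Use the same spikes with nearly orthogonal axes in dimension $O_b(\log k)$. There, $k$ hidden Gaussian models serve every agent, while a model that the algorithm can find serves only $O_b(1)$ agents. ∎

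**Remarks.** Take $k\ge\kappa$ large. Averaging $3k^2$ models gives a constant ratio, whereas selecting among $k^{100}$ models gives ratio $\Omega(\kappa)$.

**Explicit quadratic losses.** A quadratic is determined by $d+1$ queries, so the barrier for quadratics must be computational. We use the PCP theorem in the form of Feige (1998). Consider 3-CNF formulas on $\nu$ variables in which each clause has three distinct variables and each variable occurs five times. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma\nu$ clauses. Under Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017), this takes time $2^{\Omega(\nu)}$.

**Theorem 4.6.** *There are $c>0$ and a polynomial-time reduction with the following property. Given such a formula, a rational $\kappa\ge1$ and $22\le k\le\nu$, it produces explicit quadratic losses with $N,d=O(\nu)$. The cost of any hard $k$-model solution with ratio below $c\kappa k/\nu$ distinguishes the two cases.*

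*Proof sketch.* Each model stores the values of $O(\nu/k)$ variables. Each clause becomes an agent that is served by any model storing one of its true literals. ∎

**Remarks.** Taking $k=\nu$ shows that any ratio below $c\kappa$ is NP-hard, which matches Theorem 4.2(1). Taking $\kappa=\lceil2\alpha\nu/(ck)\rceil$ shows that ratio $\alpha$ needs time $2^{\Omega(k\kappa/\alpha)}$ under Gap-ETH. This matches Theorem 4.2(3) up to a factor $\log k$ in the exponent.

## 5. Conclusion

The price of ill-conditioning in sum-of-minimum optimization is $\Theta(\kappa)$. Agent-specific ensembles of $M$ models reduce it to $\Theta(1+k\kappa/M)$, while polynomially many extra models without ensembling do not. Two questions remain open. For small $k$, our ensemble bounds differ by a factor $O(\log(\kappa M)/\log k)$. Also, the ensemble lower bound holds in the oracle model, and we have no computational analogue of it for explicit quadratics.

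## A. Approximation Proofs

Throughout this appendix, $x_1^*,\dots,x_k^*$ is an optimal solution for $\Phi$. Agent $i$ uses model $j(i)$ and has excess risk $o_i=\mathcal E_i(x^*_{j(i)})$. We write $\mathrm{OPT}=\Phi(o)$.

### A.1 Guarantee for BLEND (Theorem 4.1)

#### A.1.1 Key Lemmas

The following lemmas hold in every round and for every agent.

**Lemma A.1.** $\frac1{2\mu}\|\nabla G_i(z_i)\|^2\le\varepsilon r_i/8$ *and* $\frac1{2\mu}\|P^\perp v_i\|^2\le4\kappa^2r_i$.

**Lemma A.2.** *If $K^*$ is an orthogonal projector and $x$ lies in its range, then*

$$G_i(z_i)\le\mathcal E_i(x)+\tfrac1{2\mu}\|\nabla G_i(z_i)\|^2+\tfrac1{2\mu}v_i^\top(K^*-K)v_i.$$

**Lemma A.3.** *The rounded model satisfies* $\mathcal E_i(\hat w_i)\le\big(1+\frac{k\kappa}{M-2k}\big)G_i(z_i)$.

#### A.1.2 Completing the Proof of Theorem 4.1

Let $K^*$ be the orthogonal projector onto $Z+\operatorname{span}(x_1^*,\dots,x_k^*)$. Then $K^*=P+Q^*$, where $Q^*\in\mathcal Q$ is a projector of rank at most $k$. Hence $\|Q^*\|_F^2\le k$.

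The weights $p$ satisfy $\sum_ip_ic_i\le\Phi(c)$ for every vector $c$, with equality for $c_i=G_i(z_i)$. Every $Q\in\mathcal Q$ satisfies $Q=P^\perp QP^\perp$. Apply Lemma A.2 with $x=x^*_{j(i)}$, average under $p$, and use Lemma A.1. In round $t$ this gives

$$\Phi\big((G_i(z_i))_i\big)\le\mathrm{OPT}+\varepsilon\bar r/8+\langle H_t,Q^*-Q_t\rangle.\tag{5}$$

Lemma A.1 also gives $\|H_t\|_F\le\operatorname{tr}H_t\le\Gamma:=4\kappa^2\bar r$. Projection onto $\mathcal Q$ is nonexpansive, so

$$2\eta\langle H_t,Q^*-Q_t\rangle\le\|Q_t-Q^*\|_F^2-\|Q_{t+1}-Q^*\|_F^2+\eta^2\Gamma^2.$$

Summing over $t$ yields

$$\frac1R\sum_{t=1}^R\langle H_t,Q^*-Q_t\rangle\le\frac{k}{2\eta R}+\frac{\eta\Gamma^2}2=\Gamma\sqrt{k/R}\le\frac{\varepsilon\bar r}8.$$

By (5) and (2), the best round has value at most $\mathrm{OPT}+\varepsilon\bar r/4\le(1+\varepsilon)\mathrm{OPT}$. Lemma A.3 now gives the ratio. The algorithm makes $RN(S+1)$ queries. ∎

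#### A.1.3 Deferred Proofs of Key Lemmas

Let $h_i(w)=\mathcal E_i(w)-\frac\mu2\|w\|^2$. This function is convex and $(L-\mu)$-smooth, and $v_i=\nabla h_i(w_i)$. We have

$$G_i(z)=h_i(K^{1/2}z)+\tfrac\mu2\|z\|^2.$$

Since $0\preceq K\preceq I$, the function $G_i$ is $\mu$-strongly convex and $L$-smooth. It is nonnegative by (3).

*Proof of Lemma A.1.* The matrix $K$ is the identity on $Z$, so $G_i(Pa_i)=\mathcal E_i(Pa_i)\le\kappa r_i$. Each gradient step multiplies $G_i-\min G_i$ by at most $1-1/\kappa$. Therefore $G_i(z_i)\le\kappa r_i$, and

$$\tfrac1{2\mu}\|\nabla G_i(z_i)\|^2\le\kappa\,\big(G_i(z_i)-\min G_i\big)\le\kappa^2e^{-S/\kappa}r_i\le\varepsilon r_i/8.$$

For the second bound, let $\Delta=w_i-a_i$. Strong convexity gives $\langle\nabla f_i(w_i),\Delta\rangle\ge\mu\|\Delta\|^2$. Hence

$$\|\nabla f_i(w_i)-\mu\Delta\|^2\le\|\nabla f_i(w_i)\|^2\le2L\,G_i(z_i)\le2L\kappa r_i.$$

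Since $v_i=(\nabla f_i(w_i)-\mu\Delta)-\mu a_i$, we obtain

$$\|P^\perp v_i\|\le\sqrt{2L\kappa r_i}+\sqrt{2\mu r_i}=(\kappa+1)\sqrt{2\mu r_i}\le2\kappa\sqrt{2\mu r_i}.\qquad∎$$

*Proof of Lemma A.2.* By convexity of $h_i$, and because $\langle v_i,x\rangle=\langle K^*v_i,x\rangle$,

$$\mathcal E_i(x)\ge h_i(w_i)+\langle v_i,x-w_i\rangle+\tfrac\mu2\|x\|^2\ge h_i(w_i)-\langle v_i,w_i\rangle-\tfrac1{2\mu}v_i^\top K^*v_i.$$

Expanding the squared norm of $\nabla G_i(z_i)=K^{1/2}v_i+\mu z_i$ gives

$$h_i(w_i)-\langle v_i,w_i\rangle=G_i(z_i)-\tfrac1{2\mu}\|\nabla G_i(z_i)\|^2+\tfrac1{2\mu}v_i^\top Kv_i.$$

Substitute this identity into the first inequality. ∎

*Proof of Lemma A.3.* Put $\theta=k/(M-2k)$. Since $\operatorname{tr}Q_t\le k$, each eigenvalue $\lambda$ of $K$ on $U^\perp$ is at most $k/(M-k)$. Equivalently, $\lambda\le\theta(1-\lambda)$. Expanding $z_i$ in an eigenbasis of $K$ gives

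$$\|w_i-\hat w_i\|^2\le\theta\,z_i^\top(I-K)z_i.$$

Smoothness and (1) imply $\mathcal E_i(w+\Delta)\le\big(\sqrt{\mathcal E_i(w)}+\sqrt{L/2}\,\|\Delta\|\big)^2$ for all $w$ and $\Delta$. By Cauchy–Schwarz,

$$\mathcal E_i(\hat w_i)\le\Big(\sqrt{\mathcal E_i(w_i)}+\sqrt{\kappa\theta}\,\sqrt{\tfrac\mu2z_i^\top(I-K)z_i}\Big)^2\le(1+\kappa\theta)\,G_i(z_i).\qquad∎$$

### A.2 Guarantees for Exactly $k$ Models (Theorem 4.2)

**Lemma A.4.** *If $\mathcal E_i(x)\ge2\mathcal E_i(x^*)$ and $x^+=x-\nabla f_i(x)/(4L)$, then*

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\frac{\mathcal E_i(x)}{8L}.$$

*Proof.* By convexity and (1), the squared distance changes by at most

$$-\tfrac1{2L}\big(\mathcal E_i(x)-\mathcal E_i(x^*)\big)+\tfrac1{8L}\mathcal E_i(x)\le-\tfrac1{8L}\mathcal E_i(x).\qquad∎$$

*Proof of part 1.* Cluster the points $a_i$ with a constant-factor algorithm for $k$-means (Kanungo et al., 2004) or $k$-center (Gonzalez, 1985). By (1), the resulting set $Y$ of $k$ centers satisfies

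$$\Phi\Big(\big(\tfrac\mu2\operatorname{dist}(a_i,Y)^2\big)_i\Big)\le A\cdot\mathrm{OPT}\tag{6}$$

for an absolute constant $A$. Applying (1) again shows that $Y$ has ratio $A\kappa$. ∎

*Proof of part 2.* List all points reachable from some $a_i$ by at most $16\kappa/\alpha$ steps of the form $x\mapsto x-\nabla f_{i'}(x)/(4L)$, with any agent $i'$ at each step. Query every agent at every listed point. This takes $O(N^{2+16\kappa/\alpha})$ queries.

We claim that for each $x^*\in\mathbb R^d$, some listed $x$ has $\mathcal E_i(x)\le\alpha\,\mathcal E_i(x^*)$ for all $i$. Let agent $i_0$ attain $e=\min_i\mathcal E_i(x^*)$. Start at $x=a_{i_0}$, so that $\|x-x^*\|^2\le2e/\mu$. If $e=0$, then $x=x^*$ and we are done. Otherwise, while some agent violates the desired inequality, take a step on that agent. By Lemma A.4, each step lowers $\|x-x^*\|^2$ by more than $\alpha e/(8L)$. So fewer than $16\kappa/\alpha$ steps occur, which proves the claim.

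Apply the claim to each $x_j^*$. The best $k$ listed points then have ratio $\alpha$, and finding them needs no further queries. ∎

*Proof of part 3.* Let $\alpha_0=12+8A$, $\beta=\alpha/(6+4A)\ge2$ and $\ell=\lceil16k\kappa/\beta\rceil$. One trial draws $x_1,\dots,x_k$ independently and uniformly from $Y$ and then takes $\ell$ steps. Each step draws an agent $i$ with probability proportional to $c_i=\min_j\mathcal E_i(x_j)$, draws $j$ uniformly, and replaces $x_j$ by $x_j-\nabla f_i(x_j)/(4L)$. The trial stops if all $c_i$ vanish. We keep the best solution seen.

Put $\tau_j=\frac\mu2\operatorname{dist}(x_j^*,Y)^2$. Then $\tau_{j(i)}\le2o_i+\mu\operatorname{dist}(a_i,Y)^2$. By (6), the mean of $\beta(o_i+\tau_{j(i)})$ is at most $\beta(3+2A)\mathrm{OPT}=\alpha\,\mathrm{OPT}/2$.

Call a step *good* if $c_i>\beta(o_i+\tau_{j(i)})$ and $j=j(i)$. While the current cost exceeds $\alpha\,\mathrm{OPT}$, agents meeting the first condition carry at least half of it. So a step is then good with probability at least $1/(2k)$.

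With probability at least $k^{-k}$, every $x_j$ starts at a point of $Y$ nearest to $x_j^*$, at squared distance $2\tau_j/\mu$. By Lemma A.4, a good step on $x_j$ lowers this squared distance by more than $\beta\tau_j/(8L)$. From this start, $\ell$ consecutive good steps are therefore impossible. Hence a trial reaches ratio $\alpha$ with probability at least $k^{-k}(2k)^{-\ell}$. Run $k^k(2k)^\ell$ independent trials. ∎

## B. Optimality Proofs

### B.1 The Hiding Lemma

Set $\mu=1$ and $L=\kappa$. Fix unit vectors $g_1,\dots,g_N$ and $\rho\ge2$. Define the half-cylinders

$$C_i=\{tg_i+y:\ t\ge1,\ y\perp g_i,\ \|y\|\le\rho\}.$$

For $X=(x_1,\dots,x_k)$, let $C_i^X$ be the closed convex hull of $C_i$ and those $x_j$ with $\langle x_j,g_i\rangle\ge1$. Put

$$f_i^X(w)=\tfrac{\kappa-1}2\operatorname{dist}(w,C_i^X)^2+\tfrac12\|w-g_i\|^2.$$

For a closed convex set $C$, the function $\frac12\operatorname{dist}(\cdot,C)^2$ is convex, with 1-Lipschitz gradient $w-\operatorname{Proj}_Cw$. So $f_i^X$ satisfies Assumption 3.1. Its minimizer is $g_i$ and its minimum is $0$, and neither depends on $X$. Moreover,

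$$\langle x_j,g_i\rangle\ge1\quad\Longrightarrow\quad f_i^X(x_j)=\tfrac12\|x_j-g_i\|^2\le\tfrac12\big(\|x_j\|^2-1\big).\tag{7}$$

Call $w$ *aligned* with agent $i$ if $w\ne0$ and $\langle w,g_i\rangle\ge\|w\|/(\sqrt8\,\rho)$.

**Lemma B.1.** *Let $X$ be random, with $\Pr[\langle u,x_j\rangle>\rho]\le\delta$ for every fixed unit vector $u$ and every $j$. Suppose an algorithm makes at most $T$ queries to $f^X$ and outputs $\hat w_1,\dots,\hat w_N$. With probability at least $1-k(T+N)\delta$, every agent $i$ whose model $\hat w_i$ is not aligned with it has $f_i^X(\hat w_i)\ge\kappa/8$.*

*Proof.* Define $f_i^0$ like $f_i^X$, with $C_i$ in place of $C_i^X$. Fix a pair $(i,w)$ and write $w=tg_i+y$ with $y\perp g_i$. Let $\bar w=\operatorname{Proj}_{C_i}w$. If $\langle x_j,g_i\rangle\ge1$, then

$$\langle w-\bar w,\,x_j-\bar w\rangle=-(1-t)_+\big(\langle x_j,g_i\rangle-1\big)+(\|y\|-\rho)_+\Big(\Big\langle\frac y{\|y\|},x_j\Big\rangle-\rho\Big),$$

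where the second term is read as $0$ if $y=0$. The first term is nonpositive. Except with probability $k\delta$, the second is nonpositive for every $j$. In that case $\bar w$ is also the projection of $w$ onto $C_i^X$. Then $f_i^X$ and $f_i^0$ have the same value and gradient at $w$.

Fix the algorithm's random bits and run it on $f^0$, stopping after at most $T$ queries. Its queries and the $N$ pairs $(i,\hat w_i)$ do not depend on $X$. Except with probability $k(T+N)\delta$, the two instances agree at all these pairs. By induction on the queries, the run on $f^X$ is then identical, and

$$f_i^X(\hat w_i)=f_i^0(\hat w_i)\ge\tfrac\kappa2\operatorname{dist}(\hat w_i,C_i)^2.$$

The last inequality holds because $g_i\in C_i$.

Suppose this value is below $\kappa/8$. Then $\hat w_i=tg_i+y$ with $t>1/2$ and $\|y\|<\rho+1/2$. Hence $\|\hat w_i\|^2/t^2\le1+(2\rho+1)^2\le8\rho^2$, so $\hat w_i$ is aligned with agent $i$. ∎

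### B.2 Proof of Theorem 4.3

**Construction.** Let $\rho^2=8q$, $s=\lceil256qM/k\rceil$ and $N=d=ks$. Then $256qM\le N\le257qM$. Split $\mathbb R^d$ into $s$ orthogonal copies of $\mathbb R^k$. Index the agents by $(t,c)\in[s]\times\mathbb Z_k$. Let $g_{t,c}$ be the unit vector $\sqrt{k/(k-1)}\,(e_c-\mathbf 1/k)$ in the $t$-th copy. These vectors satisfy

$$\sum_cg_{t,c}=0,\qquad\sum_{t,c}g_{t,c}g_{t,c}^\top\preceq\frac k{k-1}I\preceq2I.\tag{8}$$

Draw $\sigma_1,\dots,\sigma_s\in\mathbb Z_k$ independently and uniformly, and set $x_j=\sum_tg_{t,\,j+\sigma_t}$ for $j\in\mathbb Z_k$. Then $\|x_j\|^2=s$, and $\langle x_j,g_{t,c}\rangle=1$ for $j=c-\sigma_t$. By (7),

$$\mathrm{OPT}^{\max}\le(s-1)/2<128qM/k.\tag{9}$$

**Tail bound.** Let $V$ be a random variable with $\mathbb EV=0$, $|V|\le1$ and $\mathbb EV^2\le1/(k-1)$. We claim that

$$\mathbb Ee^{\lambda V}\le e^{\lambda^2/\ln k}\qquad\text{for all }\lambda\ge0.\tag{10}$$

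For $\lambda\ge\ln k$, this follows from $V\le1$. For $\lambda\le\ln k$, we use that $(e^u-1-u)/u^2$ is increasing in $u$, which gives

$$\mathbb Ee^{\lambda V}\le1+\frac{\lambda^2}{k-1}\cdot\frac{k-1-\ln k}{\ln^2k}\le1+\frac{\lambda^2}{\ln k}.$$

The last step uses $1-\frac{\ln k}{k-1}\le\ln k$. This holds for $k=2$ by direct calculation, and for $k\ge3$ because $\ln k>1$.

Now let $u$ be a unit vector, with component $u_t$ in the $t$-th copy. By (8), $\langle u,x_j\rangle=\sum_t\|u_t\|V_t$ for independent variables $V_t$ of the kind just considered. Hence (10) also holds with $\langle u,x_j\rangle$ in place of $V$. Markov's inequality with $\lambda=\frac12\rho\ln k$ gives

$$\Pr[\langle u,x_j\rangle>\rho]\le k^{-\rho^2/4}=k^{-2q}.$$

So Lemma B.1 applies, with failure probability at most $(T+N)k^{1-2q}\le(T+N)k^{-q}$.

**Counting aligned agents.** Let $\Pi$ be the orthogonal projector onto the span of the outputs. If $\hat w_i$ is aligned with agent $i$, then $\|\Pi g_i\|^2\ge1/(8\rho^2)$. By (8), $\sum_i\|\Pi g_i\|^2\le2M$. Thus at most $16\rho^2M=128qM\le N/2$ agents have aligned models.

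By Lemma B.1, the mean excess risk is at least $\kappa/16$. Comparing with (9) proves the theorem. ∎

### B.3 Proof of Corollary 4.4

In an $M$-model solution, the vectors $\hat w_i$ span at most $M$ dimensions, so Theorem 4.3 applies.

For part 1, take $q=8b$. Then $N=d\le2056bM\le k^3$ and $\kappa\le k$, so $T+N\le2k^{7b}$. The algorithm attains ratio $k\kappa/(2^{14}bM)$ with probability at most $2k^{-b}<1/2$.

For part 2, take $q=\kappa/(2048\alpha)$. Success probability $1/2$ forces $T\ge\frac12k^q-257qk$. This is $k^{\Omega(q)}$ once $q$ exceeds an absolute constant. ∎

### B.4 Proof of Theorem 4.5

Put

$$\rho^2=2b+6,\qquad\beta=\frac1{16\rho^2},\qquad N=\lceil32\rho^2M\rceil,\qquad d=\lceil4\beta^{-2}\ln N\rceil.$$

Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $\beta$ with probability at most $e^{-d\beta^2/2}\le N^{-2}$. So we can fix unit vectors $g_1,\dots,g_N$ whose pairwise inner products are all at most $\beta$.

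Draw $x_1,\dots,x_k$ independently from $\mathcal N(0,I/\ln k)$. As $k\to\infty$, each of the following holds with probability $1-o(1)$, uniformly in $M$ and $\kappa$.

- *Every agent $i$ has some $j$ with $\langle x_j,g_i\rangle\ge1$.* For one pair, this has probability $k^{-1/2-o(1)}$. So the failure probability is at most $N\exp(-k^{1/2-o(1)})$.
- *Every $j$ has $\|x_j\|^2\le4d/\ln k$.* The chi-square tail bounds the failure probability by $ke^{-d/2}\le1/k$.
- *The conclusion of Lemma B.1 holds.* We may take $\delta=k^{-\rho^2/2}=k^{-b-3}$, and $T+N=O_b(k^b)$.

By (7), the first two events give $\mathrm{OPT}^{\max}\le2d/\ln k=O_b(1)$.

Suppose one model is aligned with a set $J$ of $n$ agents. Taking the inner product of its direction with $\sum_{i\in J}g_i$ gives

$$2\beta n^2=\frac{n^2}{8\rho^2}\le\Big\|\sum_{i\in J}g_i\Big\|^2\le n+\beta n^2.$$

Hence $n\le16\rho^2$. In a hard $M$-model solution, at most $16\rho^2M\le N/2$ agents therefore have aligned models. The mean excess risk is at least $\kappa/16$, which proves the theorem. ∎

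### B.5 Proof of Theorem 4.6

**Construction.** Let $D=\lceil2\nu/k\rceil\le3\nu/k$. Each variable shares a clause with at most ten others. So we can greedily color the variables with eleven colors such that no clause repeats a color. Cut the color classes into blocks of size at most $D$. This gives at most $\nu/D+11\le k$ blocks, and we add empty blocks to reach exactly $k$. The variables of each clause lie in three different blocks.

Work in $\mathbb R^k\times\mathbb R^\nu$, and write $w_v$ for the coordinate of variable $v$. Each agent $i$ has an affine subspace $A_i$, of one of two kinds.

- For each block $j$ there are $D$ identical *anchor agents*. Their subspace requires the $\mathbb R^k$ part to equal $e_j$, and requires $w_v=0$ for all $v$ outside block $j$.
- For each clause $\omega$, with literal signs $s_v\in\{\pm1\}$, there is one *clause agent*. Its subspace requires $\sum_{v\in\omega}s_vw_v=1$, and requires $w_v=0$ for all $v$ outside the three blocks of $\omega$.

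There are $N=kD+5\nu/3\le5\nu$ agents. Let $a_i$ be the point of $A_i$ of least norm, and set

$$f_i(w)=\tfrac{\kappa-1}2\operatorname{dist}(w,A_i)^2+\tfrac12\|w-a_i\|^2.$$

These are rational quadratics with $\mu=1$, $L=\kappa$ and minimum $0$.

**Satisfiable formulas.** Let $z\in\{\pm1\}^\nu$ satisfy the formula. Let $x_j$ have $\mathbb R^k$ part $e_j$, agree with $z$ on block $j$, and vanish elsewhere. Then $x_j$ lies in the subspace of the anchors of block $j$. It also lies in the subspace of every clause with a true literal in block $j$. So each agent $i$ has some $x_j\in A_i$, and

$$f_i(x_j)=\tfrac12\|x_j-a_i\|^2\le\tfrac12\|x_j\|^2\le\tfrac12(D+1)\le3\nu/k.$$

**Formulas far from satisfiable.** Fix any $k$ models. Say that a model *serves* agent $i$ if it is within distance $1/8$ of $A_i$. An agent served by no model has excess risk at least $\kappa/128$.

If $w$ serves a clause $\omega$, then $\sum_{v\in\omega}s_vw_v\ge1-\sqrt3/8>3/4$. So some $v\in\omega$ has $s_vw_v>1/4$, and we call $v$ a *witness*. Also, $|w_v|\le1/8$ for every $v$ outside the three blocks of $\omega$. The witnesses of all clauses served by $w$ therefore lie in these three blocks. Hence any model serves at most $15D$ clauses.

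Anchor subspaces of different blocks are at distance at least $\sqrt2$, so no model serves anchors of two blocks. Suppose the anchors of exactly $n$ blocks are unserved. For each other block, designate one model that serves its anchors, and assign the block's variables by the signs of that model's coordinates. Assign the remaining variables arbitrarily.

A designated model has all its witnesses in its own block, so every clause it serves is satisfied by this assignment. At least $\gamma\nu$ clauses are violated, and the other $n$ models serve at most $15Dn$ of them. The number of unserved agents is thus at least

$$Dn+\max\{0,\ \gamma\nu-15Dn\}\ge\gamma\nu/15.$$

So every hard $k$-model solution has mean excess risk at least

$$\frac{\gamma\nu/15}{5\nu}\cdot\frac{\kappa}{128}=\frac{\gamma\kappa}{9600}.$$

Comparing this with the bound $3\nu/k$ for satisfiable formulas proves the theorem with $c=\gamma/28800$. ∎
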